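# Simple Regret Plateaus and a Sharp Threshold for Online Planning in Random Deterministic MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the least achievable simple regret of online planning depends on deliberation time in a classical random model. The model is a deterministic MDP whose states form a $K$-ary tree, with independent rewards drawn from a fixed log-concave density on $[0,1]$. Losses are averaged over the rewards, and the results are asymptotic in the horizon.

The regret first falls to a positive *plateau*, at a cost that does not depend on the horizon. No planner can then improve on it for a long time. With discount factor $1-1/T$, the plateau ends abruptly after
$$\exp\big((1+o(1))(\sigma^2T\ln^2T/32)^{1/3}\big)$$
simulator calls, for an explicit constant $\sigma$. Beyond this threshold, beam search finds the optimal action with probability tending to one. With an undiscounted horizon $H$, the plateau lasts for all budgets $e^{o(\sqrt H)}$, and we give the exact limit of the optimal regret at budget $e^{x\sqrt H}$. In that setting, BRUE does no better than the plateau during its first $K^{H/4}$ iterations.

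## 1. Introduction

An online planner for a Markov decision process (MDP) uses a simulator to decide which action to take in its current state $s_0$. A recommendation $a$ is judged by its *simple regret* $\max_bQ(s_0,b)-Q(s_0,a)$, where $Q$ is the optimal action-value function. It can also be judged by its *choice error*, the indicator that $a$ is not optimal.

Sparse sampling (Kearns, Mansour, & Ng, 2002) and UCT (Kocsis & Szepesvári, 2006) are the standard planners of this kind. Feldman and Domshlak (2012) introduced BRUE, whose bound on simple regret decays exponentially with time, after a transition period that is exponential in the horizon. They close with several questions, two of which concern us here. How does the time needed to find a good action compare with the time needed to find the optimal one? And how should one plan under discounting?

In the worst case, a single hidden reward can force exhaustive search. We therefore study typical instances, in the model of Karp and Pearl (1983): a tree with independent rewards on its edges. This is also the one-player version of the random game trees on which BRUE was tested.

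Earlier work on this model concerns the cost of producing a good *path*. Karp and Pearl (1983) and Aldous (1992) find nearly optimal paths in linear time. Pemantle (2009) bounds the dependence of that time on the accuracy, and Addario-Berry and Maillard (2020) treat depth-dependent variances. Two results are closest to ours. Ho and Maillard (2022) prove an $e^{\Omega(\sqrt H)}$ lower bound for sampling paths from a low-temperature Gibbs measure. Legrand and Maillard (2024) show that, in a time-inhomogeneous Brownian model of depth $T$, the second-order term of the value found by beam search changes behavior at widths $e^{\Theta(T^{1/3})}$.

These results do not determine the simple regret. A planner might identify the best first action without finding any good path. Conversely, action values differ by only $O(1)$, so a nearly optimal path need not start with the right action. Martin and Stasiński (2018) ask the related question of whether the first few levels of a random game determine its best move.

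We find the optimal loss over *all* planners, and it answers both questions within this model.

- The best action that can be found cheaply is found at a cost independent of the horizon. Its loss is a positive constant, and a long period follows in which further deliberation is asymptotically worthless.
- Under discounting, this period ends at a sharp threshold, which we locate including the constant in the exponent. Beam search attains the threshold without knowing the reward distribution.
- With a finite horizon, the period is much longer and ends gradually, along a curve given by the height of a Brownian excursion.

## 2. Monte-Carlo Planning in Random Trees

The states are the nodes of a $K$-ary tree with root $s_0$, where $K\ge2$. The depth of a node $u$ is $|u|$. An action moves to a child $u$ and earns a reward $R_u$. The rewards are drawn once, independently, from a log-concave density supported in $[0,1]$, such as the uniform density. We consider two settings.

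- **Discounted:** the tree is infinite and the discount factor is $\gamma=1-1/T$.
- **Finite horizon:** the tree is cut at depth $H=T$, and $\gamma=1$.

Unless stated otherwise, limits are taken as $T\to\infty$, with $K$ and the reward density fixed. The constants $c,C>0$ do not depend on $T$. We write w.h.p. for "with probability tending to one."

A *probe* applies an action at a state that has already been reached, and reveals the reward. A planner may be adaptive and randomized, and may know the reward density. Only its probes are counted. The *loss* is either the simple regret or the choice error, and our results on the loss hold for both. We write $\mathcal R(n)$ for the least expected loss achievable with $n$ probes. We write $\mathrm{Risk}(\mathcal A)$ for the least expected loss of a recommendation based on a $\sigma$-field $\mathcal A$. The first $j$ levels of rewards generate $\mathcal F_j$.

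It is convenient to replace rewards by normalized costs. Let $\Gamma(\theta)=\ln(K\,\mathbb Ee^{\theta R})$, and let $\theta>0$ solve $\theta\Gamma'(\theta)=\Gamma(\theta)$. The solution exists because $R$ is bounded and has no atoms. Put
$$\xi_u=\Gamma(\theta)-\theta R_u,\qquad \Psi(\beta)=\ln(K\,\mathbb Ee^{-\beta\xi}),\qquad \sigma^2=\Psi''(1).$$
Then $\Psi(1)=\Psi'(1)=0$ and $|\xi|\le\theta$. The density $g$ of $\xi$ is log-concave and positive near $0$. We also use the following notation.

- $V(u)$ is the sum of the costs on the path to $u$, and $J(u)$ is their discounted sum.
- $Y(u)$ is the optimal discounted cost-to-go from $u$, and $Y=Y(s_0)$.
- $Z_a=\xi_a+\gamma Y(a)$ is the cost of root action $a$. Its simple regret is $(Z_a-Y)/\theta$.
- $u_0,u_1,\dots$ is the optimal path, and $Y_j=Y(u_j)$.

## 3. Simple Regret Minimization in Random Trees

### 3.1 What a planner can know

The derivative martingale of the branching random walk $V$ gives each root action a positive weight
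$$W_a=\lim_{k\to\infty}\ \sum_{|v|=k,\ v\text{ below }a}V(v)e^{-V(v)}.\tag{1}$$
Let $D=\sum_aW_a$ and $w_a=W_a/D$. These weights can be approximated from the top of the tree. They do not determine the optimal action, which also depends on rare events far below.

Suppose that a planner can discover a fraction $p$ of the paths that compete for optimality. Its situation is described by the following decision problem.

**Definition 1.** Given $W$, let $E_a$ and $E'_a$ be independent exponential variables with rates $pW_a$ and $(1-p)W_a$. Rate zero gives the value $\infty$. Action $a$ has cost $Z_a=\ln\min(E_a,E'_a)$. The number $\rho(p)$ is the least expected loss of a recommendation based on $(W,E)$.

Clearly $\rho(1)=0$. The *plateau* is the positive number
$$\rho(0)=\frac1\theta\,\mathbb E\ln\frac1{\max_aw_a}\quad\text{(simple regret)},\qquad \rho(0)=1-\mathbb E\max_aw_a\quad\text{(choice error)}.$$
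For the choice error and $p>0$, comparing $\min_aE_a$ with $\min_aE'_a$ gives
$$\rho(p)=1-\mathbb E\max_a\big[(1-\tau)w_a+\tau\mathbf 1\{a=I\}\big].$$
Here $I$ is drawn from $w$, and $\tau=U^{(1-p)/p}$ for an independent uniform $U$.

### 3.2 Two anytime planners

**Beam** is for the discounted setting. It runs rounds of width $N=1,2,4,\dots$. A round descends to depth $d=\lceil3T\ln T\rceil$. At each level it probes all children of the retained nodes, and retains the $N$ children with the largest accumulated discounted reward. It recommends the first action of the best path in the last completed round.

**BestFirst** is for the finite horizon. It repeatedly selects the reached, unexpanded, non-terminal state with the least $V$, and probes all of its actions. It recommends the action with the least posterior expected loss.

## 4. Matching Bounds on Simple Regret Reduction

Our main result concerns the discounted setting. Let
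$$L=\Big(\frac{\sigma^2\,T\ln^2T}{32}\Big)^{1/3}.$$

**Theorem 1.** *Consider the discounted model of Section 2, and fix $\varepsilon>0$.*

*(a) If $n\to\infty$ and $\ln n\le(1-\varepsilon)L$, then $\mathcal R(n)\to\rho(0)$.*

*(b) If $\ln n\ge(1+\varepsilon)L$, then the expected loss of Beam after $n$ probes tends to $0$.*

For the finite horizon, let
$$p(x)=\sum_{j\in\mathbb Z}\Big(1-\frac{4j^2x^2}{\sigma^2}\Big)e^{-2j^2x^2/\sigma^2},\qquad p(0)=0,\quad p(\infty)=1.$$
This is the probability that a normalized Brownian excursion stays below $x/\sigma$ (Chung, 1976).

**Theorem 2.** *Consider the finite-horizon model of Section 2. If $n\to\infty$ and $\ln n/\sqrt H\to x\in[0,\infty]$, then*
$$\mathcal R(n)\to\rho(p(x)).$$
*For $x>0$, BestFirst attains this limit. Moreover, the largest probability with which $n$ probes can yield the entire optimal path tends to $p(x)$.*

Two consequences deserve mention. First, on the plateau, a budget that grows arbitrarily slowly is asymptotically as good as any polynomial budget. Second, an effective horizon $T$ is much cheaper than a true horizon $T$: the logarithm of the required budget has order $T^{1/3}\ln^{2/3}T$ rather than $T^{1/2}$.

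We now state the four lemmas behind the theorems. The proofs are in the appendices. Throughout, $m=m_T$ is a deterministic centering of $Y$, specified in Proposition 9.

The first lemma says that even a very deep exhaustive lookahead learns nothing beyond the weights (1).

**Lemma 3.** *Let $t\to\infty$, with $t=o(T)$ in the discounted setting and $H-t\sim H^{3/4}$ in the finite-horizon setting. Then, in probability,*
$$\sup_y\big|\mathbb P\{Y>m+y\mid\mathcal F_t\}-\exp(-De^y)\big|\to0 .$$

The second lemma locates the threshold. A fresh state has cost-to-go below $-\ell$ with probability at most $e^{-\ell}$. The optimal path nevertheless passes through such states, up to $\ell\approx L$.

**Lemma 4.** *In the discounted setting, fix $z>0$.*

*(a) If $z<1$, then w.h.p. $Y_j\le-zL$ for some $j\le T/\ln T$.*

*(b) If $z>1$, then w.h.p. $Y_j>-zL$ for all $j\le\lceil3T\ln T\rceil$.*

Informally, $(Y_j)$ is a random walk in a linear potential. It makes about $T^{1/3}$ excursions in $T$ steps, and each reaches $-zL$ with probability about $T^{-z^{3/2}/3}$. Processes of this kind appear in Ferrari and Spohn (2005) and, for branching systems, in Maillard and Zeitouni (2016). Ganguly and Gheissari (2021) obtain a maximum of the same order for an Ising interface. Our proof works directly from the Bellman equation.

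To connect these lemmas with search, put $y_+=m+\ln T$, and call a complete path a *target* if its cost is at most $y_+$. A target passes through $u$ exactly when
$$Y(u)\le b(u):=\big(y_+-J(u)\big)/\gamma^{|u|}.$$
Given $\ell\ge0$, call $u$ *buried* if $b(u)\le-\ell$. Let $\mathcal G_\ell$ be generated by the costs of all nodes that have no buried proper ancestor.

**Lemma 5.** *If $ne^{-\ell}\to0$, then $\mathcal R(n)\ge\mathrm{Risk}(\mathcal G_\ell)-o(1)$.*

The observation that rarely successful subtrees cannot be found also underlies the path lower bounds cited in Section 1. For decisions, we must in addition evaluate everything else that the planner may have learned.

**Lemma 6.** *(a) In the discounted setting, if $\ell=zL$ with $0<z<1$, then $\mathrm{Risk}(\mathcal G_\ell)\to\rho(0)$.*

*(b) In the finite-horizon setting, if $\ell/\sqrt H\to x\in[0,\infty]$, then $\mathrm{Risk}(\mathcal G_\ell)\to\rho(p(x))$.*

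*(c) In both settings, $\mathrm{Risk}(\mathcal F_k)\to\rho(0)$ whenever $k\to\infty$ and $k\le t$, with $t$ as in Lemma 3.*

## 5. BRUE, and the Role of Chance

On these instances, the transition period of BRUE is exponential in $H$, although the optimal one is only exponential in $\sqrt H$.

**Proposition 7.** *In the finite-horizon model of Section 2, the expected loss of BRUE after at most $K^{H/4}$ iterations is at least $\rho(0)-o(1)$.*

The restriction to deterministic transitions matters. Chance outcomes that lead to independent subtrees remove the plateau.

**Proposition 8.** *Suppose instead that every action has $B\ge2$ equally likely outcomes, each with its own independent reward and subtree. For every horizon and discount factor, some rule that reads only the first $k$ levels has expected simple regret at most $\sqrt{KB^{-k}}$.*

## 6. Summary

In random deterministic trees with log-concave rewards, finding a good action and finding the optimal action take place on separate time scales. No planner makes asymptotic progress in between. The second scale is $\exp((1+o(1))L)$ under discounting, and $e^{\Theta(\sqrt H)}$ with a finite horizon.

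Several questions remain. Our results are limits, and we give no rates of convergence in $T$. We have not described the window around the threshold in Theorem 1. The proofs use log-concavity throughout, and we do not know whether it is needed. Finally, Proposition 8 leaves open how the plateau disappears as the transitions become slightly noisy.

## References

Addario-Berry, L., & Maillard, P. (2020). The algorithmic hardness threshold for continuous random energy models. *Mathematical Statistics and Learning*, 2.

Aïdékon, E. (2013). Convergence in law of the minimum of a branching random walk. *Annals of Probability*, 41.

Aldous, D. (1992). Greedy search on the binary tree with random edge-weights. *Combinatorics, Probability and Computing*, 1.

Alsmeyer, G., Biggins, J. D., & Meiners, M. (2012). The functional equation of the smoothing transform. *Annals of Probability*, 40.

Biggins, J. D., & Kyprianou, A. E. (2005). Fixed points of the smoothing transform: the boundary case. *Electronic Journal of Probability*, 10.

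Chen, X. (2015). Scaling limit of the path leading to the leftmost particle in a branching random walk. *Theory of Probability and Its Applications*, 59.

Chung, K. L. (1976). Excursions in Brownian motion. *Arkiv för Matematik*, 14.

Dekking, F. M., & Host, B. (1991). Limit distributions for minimal displacement of branching random walks. *Probability Theory and Related Fields*, 90.

Durrett, R., & Liggett, T. M. (1983). Fixed points of the smoothing transformation. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 64.

Efron, B. (1965). Increasing properties of Pólya frequency functions. *Annals of Mathematical Statistics*, 36.

Feldman, Z., & Domshlak, C. (2012). Simple regret optimization in online planning for Markov decision processes. arXiv:1206.3382.

Ferrari, P. L., & Spohn, H. (2005). Constrained Brownian motion: fluctuations away from circular and parabolic barriers. *Annals of Probability*, 33.

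Ganguly, S., & Gheissari, R. (2021). Local and global geometry of the 2D Ising interface in critical prewetting. *Annals of Probability*, 49.

Gantert, N., & Höfelsauer, T. (2018). Large deviations for the maximum of a branching random walk. *Electronic Communications in Probability*, 23.

Ho, F.-H., & Maillard, P. (2022). Efficient approximation of branching random walk Gibbs measures. arXiv:2107.11465.

Jaffuel, B. (2012). The critical barrier for the survival of branching random walk with absorption. *Annales de l'IHP Probabilités et Statistiques*, 48.

Karp, R. M., & Pearl, J. (1983). Searching for an optimal path in a tree with random costs. *Artificial Intelligence*, 21.

Kearns, M., Mansour, Y., & Ng, A. Y. (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 49.

Kocsis, L., & Szepesvári, C. (2006). Bandit based Monte-Carlo planning. *ECML*.

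Legrand, A., & Maillard, P. (2024). Time-inhomogeneous N-particle branching Brownian motion and the continuous random energy model. Preprint.

Maillard, P., & Zeitouni, O. (2016). Slowdown in branching Brownian motion with inhomogeneous variance. *Annales de l'IHP Probabilités et Statistiques*, 52.

Martin, J. B., & Stasiński, R. (2018). Minimax functions on Galton–Watson trees. arXiv:1806.07838.

Pemantle, R. (2009). Search cost for a nearly optimal path in a binary tree. *Annals of Applied Probability*, 19.

Rao, M., Chen, Y., Vemuri, B. C., & Wang, F. (2004). Cumulative residual entropy: a new measure of information. *IEEE Transactions on Information Theory*, 50.

## Appendix A. Auxiliary Claims

We use six published facts about $V$. Their hypotheses hold because the costs are bounded, have a density, and satisfy $\Psi(1)=\Psi'(1)=0$. Let $M_j=\min_{|u|=j}V(u)$ and $\Phi(y)=1-\mathbb E\exp(-De^y)$.

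- **(F1)** Almost surely $M_j\to\infty$, and the limits (1) exist in $(0,\infty)$. For each $k$, $D=\sum_{|v|=k}e^{-V(v)}D^{(v)}$, where $D^{(v)}$ is the same quantity for the subtree of $v$. Also $1-\mathbb Ee^{-\lambda D}\sim c\lambda\ln(1/\lambda)$ as $\lambda\downarrow0$ (Durrett & Liggett, 1983; Biggins & Kyprianou, 2005).
- **(F2)** If a real random variable $X$ has the law of $\min_a(\xi_a+X_a)$, with independent copies $X_a$, then its law is a translate of $\Phi$ (Alsmeyer, Biggins, & Meiners, 2012).
- **(F3)** For some $C$, with positive probability there is an infinite path $(v_j)$ with $V(v_j)\le Cj^{1/3}$ for all $j$ (Jaffuel, 2012).
- **(F4)** $M_H-\frac32\ln H$ converges in law to a translate of $\Phi$ (Aïdékon, 2013).
- **(F5)** Along the path attaining $M_H$, the process $V(u_{\lfloor sH\rfloor})/(\sigma\sqrt H)$, $0\le s\le1$, converges in law to a normalized Brownian excursion (Chen, 2015).
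- **(F6)** For small $z>0$, $-j^{-1}\ln\mathbb P\{M_j\le-zj\}\to\sup_\beta(\beta z-\Psi(\beta))$ as $j\to\infty$ (Gantert & Höfelsauer, 2018). This supremum is $z+O(z^2)$.

Theorem 1 uses only (F1)–(F3).

We also use standard properties of log-concavity. It is preserved by products, convolutions and weak limits, and it passes from a density to its distribution and survival functions. A tight family of log-concave laws has uniformly exponential tails. If log-concave laws converge to a law with an everywhere positive density, their densities converge locally uniformly.

Let $F_j$ be the distribution function of $Y(u)$ for a non-terminal node $u$ of depth $j$.

**Proposition 9.** *The following hold in both settings.*

*(a) $F_j$ has a log-concave density $f_j\le K\sup g$, and $F_j(y)\le e^y$.*

*(b) There is a centering $m$ such that $\gamma^{|v|}Y(v)-m$ converges in law to $\Phi$ for every fixed node $v$, and $\mathbb P\{|Y-m|>z\}\le Ce^{-cz}$. With a finite horizon, $m=\frac32\ln H+\mathrm{const}$. With discounting, $-C\le m\le CT^{1/3}$.*

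*(c) Up to the last non-terminal level, $(Y_j)$ is a Markov chain. Its transition density from $y$ is proportional to $g(y-\gamma y')f_{j+1}(y')$. Moreover, $\mathbb P\{Y_j>y\}\le1-F_j(y)$.*

**Proof.** (a) If $G$ is the distribution function of $Z_a$, then $Y$ has density $K(1-G)^{K-1}G'$, and $G'\le\sup g$. Log-concavity follows by induction on the depth of the tree, and by a limit for the infinite tree.

With discounting, summation by parts shows that an infinite path $(v_j)$ has cost
$$\frac1T\sum_{j\ge1}\gamma^{j-1}V(v_j).\tag{2}$$
Thus $Y\ge\inf_uV(u)$ in both settings. Doob's inequality for the mean-one martingale $\sum_{|u|=j}e^{-V(u)}$ gives $\mathbb P\{Y\le y\}\le e^y$. The same argument applies to every subtree.

(b) With a finite horizon, use (F4). With discounting, we use the argument of Dekking and Host (1991). For an independent copy $Y'$ of $Y$,
$$\mathbb EY\le\theta+\gamma\,\mathbb E\min(Y,Y')=\theta+\gamma\,\mathbb EY-\tfrac\gamma2\,\mathbb E|Y-Y'|.$$
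Since $|Y|\le\theta T$, this gives $\mathbb E|Y-Y'|\le4\theta/\gamma$. So $Y$ is tight around its median.

The median is at least $-\ln2$ by (a). It is at most $CT^{1/3}$ by (F3), (2) and tightness. In particular it is $o(T)$. Hence every subsequential limit of $Y$ minus its median solves the equation in (F2), and the limit is fixed by having median zero. The tail bound follows from log-concavity.

(c) Let $G_i$ be the distribution function of an action's cost at depth $i$. A path is optimal exactly when each of its actions beats its $K-1$ siblings. Summing over paths, the density of $(Y_0,\dots,Y_j)$ is
$$f_j(y_j)\prod_{i<j}K(1-G_i(y_i))^{K-1}g(y_i-\gamma y_{i+1}).$$
This gives the transition density. Next, the probability that $u$ lies on the optimal path, given $Y(u)$, decreases with $Y(u)$. So this event is negatively correlated with $\{Y(u)>y\}$. Summing over $|u|=j$ proves the last claim. ∎

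By (b), the largest simple regret among the root actions is bounded in $L^2$. Events of vanishing probability therefore do not affect expected losses. For the same reason, we may truncate the regret at a large constant when taking limits.

## Appendix B. Proof of Lemma 4

In the discounted setting, $F=F_j$ and $f=f_j$ do not depend on $j$, and
$$f(y)=\frac K\gamma\,(1-F(y))^{(K-1)/K}\;\mathbb Ef(y+\Delta),\qquad\Delta=\frac{y/T-\xi}\gamma.\tag{3}$$
For large $T$, the density is positive on $[-cT,cT]$, and $|\Delta|\le A:=3\theta$ for all $y$ in its support.

Let $\beta(y)=1+s(y)$ be the right derivative of $\ln f$. It is non-increasing. Define $s_*(x)=\sigma^{-1}\sqrt{2x/T}$. The definition of $L$ gives
$$L\,s_*(L)=\tfrac14\ln T,\qquad2\int_0^{zL}s_*(x)\,dx=\tfrac13z^{3/2}\ln T.\tag{4}$$

**Proposition 10.** *We have $s(-zL)=(1+o(1))\,s_*(zL)$, uniformly for $z$ in compact subsets of $(0,\infty)$. Consequently, $f/F\le1+o(1)$ on $[-2L,\infty)$.*

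**Proof.** *The slope is bounded.* Apply (3) at $y=-\sqrt T$. For a small constant $c_1$, the density of $\Delta$ is bounded below on $[c_1,2c_1]$. Hence
$$f(y)\ge c\min\{f(y+c_1),f(y+2c_1)\},$$
and so $\beta\le C$ on $[-\sqrt T+1,\infty)$. On the other hand, if $F(y)\le1/2$ and $\beta(y)<0$, then $1/2\le f(y)/|\beta(y)|$. Thus $|\beta|\le C$ on $\mathcal I=[-\sqrt T+1,-\ln T]$.

*An equation for the slope.* Put $\kappa(y)=\beta(y-A)-\beta(y+A)$. By concavity,
$$\beta(y)\Delta-A\kappa(y)\le\ln f(y+\Delta)-\ln f(y)\le\beta(y)\Delta.$$
Insert these bounds into (3). On $\mathcal I$ we have $F\le1/T$, and $\Psi(\beta/\gamma)=\Psi(\beta)+O(1/T)$. Therefore
$$-\frac CT\le\Psi(\beta(y))+\frac{\beta(y)y}T\le A\kappa(y)+\frac CT\qquad(y\in\mathcal I).\tag{5}$$
Fix $z>0$ and let $x=zL$. Since $\Psi(1+s)=\sigma^2s^2/2+O(s^3)$, the left inequality gives
$$|s(-x)|\ge(1-o(1))\,s_*(x).\tag{6}$$
Fix $\eta\in(0,1)$. For $y\in\mathcal I$ with $|y|\ge x/4$, the right inequality gives
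$$\tfrac12\sigma^2s(y)^2\ge(1+\eta)|y|/T\quad\Longrightarrow\quad\kappa(y)\ge c\,s(y)^2,\tag{7}$$
where $c$ depends on $\eta$. For small $|s|$ this follows from the expansion of $\Psi$. For $|s|$ bounded away from zero it follows from the strict convexity of $\Psi$. Finally, monotonicity of $s$ gives
$$\int_{y_1}^{y_2}\kappa(y)\,dy\le2A\big(s(y_1-A)-s(y_2+A)\big).\tag{8}$$

*The slope is not too large.* Suppose that $s(-x)\ge(1+\eta)s_*(x)$. Then the premise of (7) holds on $[-(1+\eta)x,-x]$. Take $y\le-x-A$ and $r=4A/(c\,s(y))$. As long as $[y-r,y]$ lies in that interval, (7) and (8) give
$$s(y-r-A)\ge2s(y).$$
Start at $y=-x-A$ and repeat this doubling. After $O(\ln T)$ steps, the slope exceeds its bound $C$. The distance covered is $O(1/s_*(x)+\ln T)$, which is $o(x)$ by (4). So we have stayed inside the interval, a contradiction.

*The excess slope is not negative.* Suppose that $s(-x)<0$. By (6) and monotonicity, the premise of (7) holds on $[-x/2,-x/4]$ with $\eta=1/2$. The same argument, now moving to the right, doubles $|s|$ until it exceeds its bound. This is again a contradiction.

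Together with (6), this proves convergence for each $z$. Monotonicity makes it locally uniform. In particular, $\beta\le1+o(1)$ on $[-3L,\infty)$. For $y\ge-2L$ it follows that
$$F(y)\ge f(y)\int_0^Le^{-(1+o(1))r}dr=(1-o(1))f(y).\qquad∎$$

**Comparing steps.** By Proposition 9(c), the step of the chain from $y$ is $\Delta=(y/T-\xi)/\gamma$, where $\xi$ now has density proportional to $g(\xi)f((y-\xi)/\gamma)$. Let $\Delta_s$ be the same expression when $\xi$ has density proportional to $g(\xi)e^{-(1+s)\xi/\gamma}$. Comparing likelihood ratios gives the following.

- If $s\ge s(y-A)$, then $\Delta$ is stochastically at most $\Delta_s$.
- If $s\le s(y+A)$, then $\Delta$ is stochastically at least $\Delta_s$.

When $y=O(L)$ and $s$ has the order of $s_*(L)$, we have $(1+|y|)/T=o(s)$ and $s=o(1)$. Hence
$$\mathbb E\Delta_s=(1+o(1))\sigma^2s,\qquad\mathbb E\Delta_s^2=(1+o(1))\sigma^2.\tag{9}$$

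**Proof of Lemma 4(a).** Fix a small $\eta>0$, and put $r(y)=s_*(\max\{-y,\eta L\})$. By Proposition 10 and monotonicity, $s(y-A)\le(1+o(1))r(y)$ on $[-zL,\eta L]$. Define an increasing function $U$ by
$$U'(y)=\exp\Big(-2(1+\eta)\int_{-zL}^yr\Big).$$
Then $U''=-2(1+\eta)rU'$. Both $r$ and $U'$ change by a factor $1+o(1)$ over a distance $A$. The comparison of steps, (9) and Taylor's formula give
$$\mathbb E\,U(y+\Delta)-U(y)\le-\tfrac\eta2\sigma^2r(y)U'(y)\qquad(-zL\le y\le\eta L).$$

On this interval, (4) gives $r\ge c/L$ and $U'\ge T^{-\alpha}$, where $\alpha=(1+\eta)(z^{3/2}/3+\eta^{3/2})$. Within distance $A$ of the interval, $U$ varies by at most $3L$. By optional stopping, the expected time to leave $(-zL,\eta L]$ is at most
$$CL^2T^\alpha=T^{2/3+\alpha+o(1)}.$$
Since $z<1$, we can choose $\eta$ so that $\alpha<1/3$. The chain then leaves the interval by time $T/\ln T$ w.h.p.

By Proposition 9(b,c), the probability of exceeding $\eta L$ by that time is at most $CTe^{-c(\eta L-m)}$, which tends to zero. So the chain leaves at the lower end. ∎

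**Proof of Lemma 4(b).** Write $x=-y$. Define $U(x)=\cosh\phi(x)$, where
$$\phi(x)=2(1-\eta)\int_{\eta L}^xs_*\quad(x\ge\eta L),\qquad\phi(x)=0\quad(x<\eta L).$$
The function $U$ is non-decreasing, continuously differentiable, and piecewise smooth. On $[\eta L,zL]$ we have $\phi''=o(\phi'^2)$ by (4). There, the comparison of steps and (9) bound the expected one-step increase of $U$ by
$$\sigma^2s_*(x)\phi'(x)\big[(1-\eta+o(1))\cosh\phi-(1-o(1))\sinh\phi\big]\le Cs_*(L)^2.$$
The last inequality uses $\cosh\phi-\sinh\phi\le1$. The same bound holds on $[\eta L-A,\eta L]$, where $U'=0$. For smaller $x$ the increase is zero.

We have $Y_0>-\eta L$ w.h.p. Stop the chain when $Y_j\le-zL$. From such a starting point, the expected value of $U$ after $\lceil3T\ln T\rceil$ steps is at most $T^{1/3+o(1)}$. By (4),
$$U(zL)\ge\tfrac12T^{(1-\eta)(z^{3/2}-\eta^{3/2})/3}.$$
Since $z>1$, this exponent exceeds $1/3$ for small $\eta$. Markov's inequality completes the proof. ∎

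## Appendix C. Proofs of Lemmas 3, 5 and 6

### Proof of Lemma 3

Let $S_j(y)=\mathbb P\{Y>y\mid\mathcal F_j\}$ and $h(q)=-q\ln q$. We track
$$\mathcal E_j=\mathbb E\int h(S_j(y))\,dy,$$
the expected cumulative residual entropy of the posterior (Rao, Chen, Vemuri, & Wang, 2004). The process $S_j(y)$ is a martingale, and $h''\le-1$. Hence
$$\mathbb E\int(S_t-S_k)^2\,dy\le2(\mathcal E_k-\mathcal E_t)\qquad(k\le t).\tag{10}$$

*An identity.* We have
$$S_j(y)=\prod_{|u|=j}\Big(1-F_j\big((y-J(u))/\gamma^j\big)\Big),\qquad h\Big(\prod_uq_u\Big)=\sum_uh(q_u)\prod_{v\ne u}q_v.$$
In the term of $u$, substitute $y=J(u)+\gamma^jb$. The product over $v\ne u$ becomes the probability that $u$ is on the optimal path, given $\mathcal F_j$ and $Y(u)=b$. Therefore
$$\mathcal E_j=\gamma^j\,\mathbb E\,\frac{h(1-F_j(Y_j))}{f_j(Y_j)}.\tag{11}$$

*The entropy at depth $t$.* Let $y_-=-2L$ in the discounted setting, and $y_-=-\sqrt H$ in the finite-horizon setting. We claim that $Y_t\ge y_-$ w.h.p., and that $f_t/F_t\le1+o(1)$ on $[y_-,\infty)$.

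With discounting, these claims are Lemma 4(b) and Proposition 10. With a finite horizon, (F4) and (F5) show that $Y_t=Y-V(u_t)$ is $o(\sqrt H)$ in probability. For $y\ge y_-$ and small fixed $z>0$, concavity of $\ln F_t$ and (F6) give
$$\frac{f_t(y)}{F_t(y)}\le\frac{-\ln F_t(-z(H-t))}{z(H-t)-\sqrt H}\longrightarrow1+O(z).$$
Letting $z\to0$ proves the claim.

Let $m'$ be the centering for a subtree rooted at depth $t$, and fix a large $M$. We bound the ratio in (11) on three ranges.

- On $[y_-,m'-M]$, it is at least $(1-F_t)F_t/f_t\ge1-Ce^{-cM}-o(1)$.
- On $[m'-M,m'+M]$, it converges uniformly, after centering, to $h(1-\Phi)/\Phi'$. This is at least $1$, because Jensen's inequality gives $\Phi'(y)=\mathbb E\,h(e^{-De^y})\le h(1-\Phi(y))$.
- The event $Y_t>m'+M$ has probability at most $Ce^{-cM}$, by Proposition 9.

Since $\gamma^t\to1$, we conclude that $\liminf\mathcal E_t\ge1$.

*The entropy at a fixed depth $k$.* By Proposition 9(b) and (F1),
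$$S_k(m+y)\to\mathbb E[\exp(-De^y)\mid\mathcal F_k].$$
The right side tends to $\exp(-De^y)$ as $k\to\infty$. Also,
$$\mathbb E\,h(S_k(m+y))\le h(1-F_0(m+y))\le Ce^{-c|y|}.$$
Dominated convergence gives
$$\lim_{k\to\infty}\lim_{T\to\infty}\mathcal E_k=\mathbb E\int De^y\exp(-De^y)\,dy=1.$$

By (10), $S_t(m+y)$ therefore converges to $\exp(-De^y)$ in mean square on bounded intervals of $y$. These are survival functions and the limit is continuous, so the convergence is uniform in probability. ∎

### Proof of Lemma 5

Call the subtree below a buried node with no buried proper ancestor a *buried subtree*. Given $\mathcal G_\ell$, these subtrees are independent and have their prior laws. By Proposition 9(a), each contains a target with probability at most $e^{-\ell}$.

Give the planner $\mathcal G_\ell$ for free, and reveal a whole buried subtree as soon as it is probed. The planner enters at most $n$ buried subtrees. After it stops, redraw those subtrees independently.

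Given everything the planner saw, all buried subtrees of the new tree are independent and have their prior laws. Its recommendation thus has expected loss at least $\mathrm{Risk}(\mathcal G_\ell)$ in the new tree.

The probability that an entered subtree contains a target, before or after redrawing, is at most $2ne^{-\ell}\to0$. Also, every $Z_a$ is at most $y_+$ w.h.p. Outside these exceptional events, all the $Z_a$ are the same in the two trees. Hence the two expected losses differ by $o(1)$. ∎

### Proof of Lemma 6

For (a), take $t=\lfloor T/\ln T\rfloor$ and $p=0$. For (b), take $t=H-\lceil H^{3/4}\rceil$ and $p=p(x)$. Call a path *open* if it has no buried node up to depth $t$, and *closed* otherwise. The same terms apply to nodes of depth $t$.

**Step 1: the optimal path is open with probability $p$.** Fix $k$, and condition on $\mathcal F_k$ and on all $Y(v)$ with $|v|=k$. We claim that the conditional probability that the optimal path is open tends to $p$ in probability.

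Along the optimal path,
$$b(u_j)=Y_j+(y_+-Y)/\gamma^j.$$
For $j\le t$, the last term is $O(\ln T)$ w.h.p. In case (a), the claim now follows from Lemma 4(a), applied with a constant between $z$ and $1$.

In case (b), the sequence $(Y_j)_{j\ge k}$ is conditionally the chain of Proposition 9(c), started from $Y_k$. Since $g$ and $f_{j+1}$ are log-concave, both $Y_{j+1}$ and $Y_j-Y_{j+1}$ increase with $Y_j$ in likelihood-ratio order (Efron, 1965). Under the quantile coupling, the distance between two copies of the chain therefore never increases.

Couple our chain with a copy started from an independent draw from $F_k$. The initial distance is bounded in probability. By (F4) and (F5), the quantity $-\min_{k\le j\le t}Y_j/(\sigma\sqrt H)$ for the copy converges in law to the height of the excursion. This proves the claim.

**Step 2: the posterior splits in the same proportion.** Let
$$P_a(y)=\mathbb P\{\text{the optimal path is open and starts with }a,\ Y\le m+y\mid\mathcal F_t\}.$$
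By Step 1, Proposition 9(b) and (F1),
$$\mathbb E[P_a(y)\mid\mathcal F_k]\to p\,\mathbb E\big[w_a(1-\exp(-De^y))\mid\mathcal F_k\big].\tag{12}$$

For $|v|=k$, let $\pi_v$ be the probability, given $\mathcal F_t$, that some path through $v$ has cost at most $m+y$. Redrawing the subtree of $v$ changes $P_a(y)$ by at most the sum of the old and new values of $\pi_v$. The Efron–Stein inequality, followed by Lemma 3 for each subtree, gives
$$\mathrm{Var}(P_a(y)\mid\mathcal F_k)\le2\sum_{|v|=k}\mathbb E[\pi_v^2\mid\mathcal F_k]\longrightarrow2\sum_{|v|=k}\psi(e^{y-V(v)}).$$
Here, by (F1),
$$\psi(\lambda)=\mathbb E(1-e^{-\lambda D})^2=2(1-\mathbb Ee^{-\lambda D})-(1-\mathbb Ee^{-2\lambda D})=o(\lambda\ln(1/\lambda)).$$
Since $M_k\to\infty$ and $\sum_{|v|=k}V(v)e^{-V(v)}\to D$, the last sum tends to zero as $k\to\infty$. With (12), this yields
$$P_a(y)\to p\,w_a(1-\exp(-De^y))\quad\text{in probability}.$$

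Let $m+O_a$ and $m+O'_a$ be the least costs of open and of closed paths starting with $a$. The minimum of an empty set is $\infty$. Given $\mathcal F_t$, these $2K$ variables are independent.

Write $\mathbb P\{O_a>y\mid\mathcal F_t\}=e^{-\Lambda_a(y)}$. Then $dP_a(y)=S_t(m+y)\,d\Lambda_a(y)$. By Lemma 3, we may divide by $S_t$ and integrate, obtaining
$$\Lambda_a(y)\to pW_ae^y.$$
Lemma 3 for the subtree of $a$ shows that the cumulative hazards of $O_a$ and $O'_a$ sum to $W_ae^y$ in the limit. So the one for $O'_a$ tends to $(1-p)W_ae^y$.

**Step 3: the risk.** Let $\mathcal G'$ be generated by $\mathcal F_t$ and the subtrees below open nodes of depth $t$. It contains $\mathcal G_\ell$, and it determines $O$. The conditional law of $O'$ is the same given $\mathcal G'$ as given $\mathcal F_t$.

Truncate the regret, and let $G_a(W,\ln E)$ be the posterior expected loss of $a$ in Definition 1. This function is bounded and almost surely continuous at $(W,\ln E)$. By Step 2, $(W,O)$ converges in law to $(W,\ln E)$, and
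$$\mathbb E[\text{loss of }a\mid\mathcal G']-G_a(W,O)\to0\quad\text{in probability}.\tag{13}$$
Hence $\mathrm{Risk}(\mathcal G_\ell)\ge\mathrm{Risk}(\mathcal G')\to\rho(p)$.

For the reverse inequality, it suffices by (13) to recover the arguments of $G_a$ from $\mathcal G_\ell$. If $k\to\infty$ slowly enough, no node in the first $k$ levels is buried, and (1) gives consistent estimates of $W$. When $p=0$, nothing else is needed.

Suppose $p>0$, so that we are in case (b). Given $\mathcal G'$, consider the probability that the best open path below $a$ is the best of all paths below $a$. By Step 2, it converges in law to a strictly positive variable. By (F5), the best path below $a$ has no buried node after depth $t$ w.h.p. The same must therefore hold for the best open path. So w.h.p. $m+O_a$ is the least cost of a path below $a$ with no buried node at all, and this cost is $\mathcal G_\ell$-measurable. This proves (a) and (b).

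For (c), apply Lemma 3 to the $K$ subtrees of the root. This gives (13) with $p=0$ and with $\mathcal F_t$ in place of $\mathcal G'$. Since $\mathcal F_k\subseteq\mathcal F_t$ provides consistent estimates of $W$, the claim follows. ∎

## Appendix D. Proofs of the Main Results

### Proof of Theorem 1

(a) For the lower bound, apply Lemmas 5 and 6(a) with $\ell=(1-\varepsilon/2)L$. For the upper bound, read the first $k$ levels, with $k\to\infty$ slowly enough, and apply Lemma 6(c).

(b) The last completed round has width $N\ge n/(4Kd)$. Choose $z$ with $1<z<\min\{1+\varepsilon,2\}$. Integrate the bound on $f/F$ from Proposition 10 between $-zL$ and the median, which is $o(L)$. This gives
$$F(-zL)\ge e^{-(z+o(1))L}.$$

Suppose that $u_j$ is not among the $N$ nodes of depth $j$ with the least $J$ in the whole tree. Since $u_j$ is optimal, each such node $v$ must then satisfy $Y(v)>Y_j$. These $N$ nodes are determined by $\mathcal F_j$, so their values are independent with law $F$. The probability that this happens for some $j\le d$ is thus at most
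$$\mathbb P\Big\{\min_{j\le d}Y_j\le-zL\Big\}+d\,e^{-NF(-zL)}.$$
This tends to zero by Lemma 4(b) and the choice of $z$.

Hence Beam retains $u_1,\dots,u_d$ w.h.p. On that event, its recommendation has simple regret at most $2T\gamma^d\le2T^{-2}$. The $Z_a$ are independent with bounded densities, so two of them lie within $2\theta T^{-2}$ of each other with probability $O(T^{-2})$. The recommendation is therefore optimal w.h.p., and both losses tend to zero. ∎

### Proof of Theorem 2

For the lower bound, apply Lemmas 5 and 6(b) with $\ell=\ln(n+H)+\ln H$. For $x=0$, the upper bound follows from Lemma 6(c).

For $x>0$, take $\ell=\ln n-5\ln H$. A node is unburied exactly when $V(u)<y_++\ell$. Since $\mathbb E\sum_{|u|=j}e^{-V(u)}=1$, the expected number of unburied nodes is at most
$$(H+1)e^{y_++\ell}=O(H^{7/2}e^\ell)=o(n).$$
BestFirst expands no buried node while an unburied one is available. So it reveals $\mathcal G_\ell$ within $n$ probes w.h.p. Its expected loss is therefore at most $\mathrm{Risk}(\mathcal G_\ell)+o(1)$, which tends to $\rho(p(x))$.

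It remains to treat the whole path. By (F5), the optimal path has no buried node with probability tending to $p(x)$. For $x>0$, BestFirst then finds it w.h.p.

Conversely, any planner can be made to walk along its output with $H$ extra probes. Take $\ell=\ln(n+H)+\ln H$. With probability tending to $1-p(x)$, the optimal path is a closed target. Outputting it then requires entering a buried subtree that contains a target. This has probability at most $(n+H)e^{-\ell}\to0$. ∎

### Proof of Proposition 7

An iteration of BRUE acts uniformly at random up to a switching point, and greedily afterwards. It updates only the last state-action pair of the uniform phase. At a state with no statistics, the greedy choice is uniform.

Let $d_0=\lceil0.6H\rceil$. Consider the variant of BRUE that ignores all statistics at depth $d_0$ or more. In this variant, an iteration that updates such a state has no effect on any other iteration. Its node at depth $d_0$ is uniform and independent of the other rollouts. So the probability that any such iteration shares that node with another rollout is at most $n^2K^{-d_0}\to0$. Outside this event, BRUE and the variant coincide.

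Take $t=H-\lceil H^{3/4}\rceil$. The variant acts uniformly between depths $d_0$ and $t$. Sum, over the depth-$t$ subtrees that it enters, the probabilities given $\mathcal F_t$ that they contain a target. The expectation of this sum is at most
$$nK^{-(t-d_0)}\,\mathbb E\sum_{|u|=t}e^{y_+-V(u)}=nK^{-(t-d_0)}e^{y_+}\to0.$$
The redrawing argument of Lemma 5 now applies to the depth-$t$ subtrees, with $\mathcal F_t$ in place of $\mathcal G_\ell$. The expected loss is therefore at least $\mathrm{Risk}(\mathcal F_t)-o(1)$, which is $\rho(0)-o(1)$ by Lemma 6(c). ∎

### Proof of Proposition 8

The value $Q(s_0,a)$ is a maximum, over policies, of linear functions of the rewards. Each policy uses $B^j$ rewards at depth $j$, with coefficients at most $B^{-j}$. Redrawing one reward lowers the value by at most its coefficient in the currently optimal policy. The one-sided Efron–Stein inequality gives
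$$\mathrm{Var}(Q(s_0,a)\mid\mathcal F_k)\le\sum_{j>k}B^{-j}\le B^{-k}.$$
Recommend the action with the largest conditional mean. Its expected simple regret is at most
$$\mathbb E\max_a\big(Q(s_0,a)-\mathbb E[Q(s_0,a)\mid\mathcal F_k]\big)\le\sqrt{KB^{-k}}.\qquad∎$$
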